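# Structure-preserving compression of low-rank matrices: optimal restricted isometries for the spectral elastic net and all Schatten norms

Claude

*Autonomous unpublished manuscript*

**Abstract**
A matrix learning method can be transferred to compressed data when the compressed matrices retain the spectral quantities that the method uses. We determine how far rank-$r$ matrices of size $d\times d$ can be compressed by a linear map under this requirement. The Frobenius norm and the nuclear norm can each be preserved with $O(rd)$ measurements. We prove that preserving both, as the spectral elastic net of the support matrix machine requires, takes $\Theta(\min\{r^{8/5}d^{6/5},d^2\})$ measurements. Preserving all singular values takes $\Theta(\min\{(rd)^{4/3},d^2\})$. We also find the optimal number for every Schatten $p$-norm, $1\le p\le\infty$. The bounds match up to constant factors for all $2\le r\le d$ at any sufficiently small fixed distortion. The upper bounds use sums of bilinear random projections, and the lower bounds hold for all linear maps and all output shapes.

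**Keywords** 2D compressed learning · Restricted isometry property · Spectral elastic net · Schatten norm · Dimension reduction

## 1 Introduction

Many learning methods for matrix data work through singular values. The support matrix machine (SMM) of Luo et al. (2015), for example, penalizes its weight matrix by the spectral elastic net, a combination of the squared Frobenius norm and the nuclear norm. These methods are costly for large matrices, so it is natural to compress the data before learning (Calderbank et al. 2009).

The standard guarantee for compression is the restricted isometry property (RIP). A Gaussian map with $O(rd)$ measurements nearly preserves the Frobenius norm of all $d\times d$ matrices of rank $r$ (Recht et al. 2010; Candès and Plan 2011). Its output is a vector, however, and reshaping that vector does not restore the singular values.

Ma and Chen (2019) proposed to keep the matrix form by using the bilinear projection $X\mapsto\Phi_1X\Phi_2^\top$. Their analysis calls for a generalized RIP under which the whole spectral elastic net survives compression. A single bilinear projection cannot have this property uniformly over low-rank matrices. If $\Phi_1$ reduces the dimension, then $\Phi_1u=0$ for some $u\ne0$, and every matrix $uv^\top$ is annihilated. Their Theorem 2 therefore fails as stated. The question behind it remains: *how small can a linear image of the low-rank matrices be, if it must retain their spectral structure?*

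We answer this question for arbitrary linear maps. Table 1 gives the answer, and Theorem 6 is the precise statement.

**Table 1** Optimal number of output entries for $2\le r\le d$, up to constant factors

| Preserved on all matrices of rank at most $r$ | Measurements |
|---|---|
| Frobenius norm (known) | $rd$ |
| Schatten $p$-norm, $1\le p<2$ | $\min\{(rd)^{2p/(p+1)},\ r^{2-p}d^{p}\}$ |
| Schatten $p$-norm, $2<p\le\infty$ | $\min\{(rd)^{2p/(p+1)},\ d^2\}$ |
| Spectral elastic net | $\min\{r^{8/5}d^{6/5},\ d^2\}$ |
| All singular values, in Euclidean distance | $\min\{(rd)^{4/3},\ d^2\}$ |

The nuclear and Frobenius norms are thus the only Schatten norms for which the parameter count $rd$ suffices in general. It does not suffice for the two together. Once $r\ge\sqrt d$, the spectral elastic net allows compression by only a constant factor.

The closest earlier work is of three kinds.

- Allen-Zhu et al. (2016) solved the analogous problem for sparse vectors and $\ell_p$ norms, up to logarithmic factors, and found a discontinuity at $p=2$. Their lower bound compares several norms of the entries of the measurement matrix. We follow that outline, with the coefficients of a Kronecker expansion in place of the entries.
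- Random quantum channels compress low-rank states to dimension about $\sqrt{rd}$ in trace distance (Winter 2004; Harrow et al. 2011; Hayden and Winter 2012; Hayden and Penington 2020). Our sum of bilinear projections is a Gaussian version of their construction, and we do not claim the order $rd$ at $p=1$ as new. The lower bounds of Harrow et al. concern channels and $p\in\{1,2\}$.
- Li and Woodruff (2017) studied Schatten norms under a single bilinear map, for a fixed matrix or a finite family. Yang (2026) studied sketches from which an arbitrary decoder estimates the norm of a fixed matrix. Neither setting asks for an isometry on all low-rank matrices.

To our knowledge, the rest of Table 1 is new. The main difficulty lies in the lower bounds, since a general linear map has no visible bilinear structure. We extract such structure using noncommutative Khintchine inequalities and a Euclidean projection that never increases the Kronecker coefficients in the sense of majorization.

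Section 2 fixes notation and recalls SMM and the known results we use. Section 3 defines the generalized RIPs and analyzes both sums of bilinear projections and general maps. Section 4 states the bounds, which are proved in the appendices. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Matrices are real. We write $\sigma(X)$ for the nonincreasing sequence of singular values of $X$, padded with zeros, and $\|X\|_p=\|\sigma(X)\|_p$. The nuclear, Frobenius and spectral norms correspond to $p=1,2,\infty$. The exponent conjugate to $p$ is $q$. An *isometry* is a matrix with orthonormal columns. Constants hidden in $\lesssim$ depend at most on $p$ and the distortion $\delta$.

A linear map $\Phi:\mathbb R^{d\times d}\to\mathbb R^{k_1\times k_2}$ makes $k_1k_2$ measurements. We put $k=\sqrt{k_1k_2}$, so every output has rank at most $k$. Define
$$\Phi_{ij}=\Phi(e_ie_j^\top),\qquad \langle\Phi,\Psi\rangle=\sum_{i,j}\langle\Phi_{ij},\Psi_{ij}\rangle,\qquad |\Phi|^2=\langle\Phi,\Phi\rangle .$$
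The map has four *unfoldings*. The matrix $\Phi^{(1)}$ places all blocks $\Phi_{ij}$ in one row, and $\Phi^{(2)}$ places them in one column. The matrices $\Phi^{(3)}$ and $\Phi^{(4)}$ have $(i,j)$ block $\Phi_{ij}$ and $\Phi_{ji}$, respectively. Each has Frobenius norm $|\Phi|$. Set $[\Phi]_p=\max_\nu\|\Phi^{(\nu)}\|_p$.

We use two kinds of random input. The first is $\xi\zeta^\top$, with independent uniform sign vectors $\xi,\zeta\in\{\pm1\}^d$. All its Schatten norms equal $d$, and $\langle\Phi,\Psi\rangle=\mathbb E\langle\Phi(\xi\zeta^\top),\Psi(\xi\zeta^\top)\rangle$.

The second is $X_s=UV^\top$, with independent uniform $d\times s$ isometries $U,V$. Its entries are uncorrelated with variance $s/d^2$, so
$$\mathbb E\,\Phi(X_s)\Phi(X_s)^\top=\frac{s}{d^2}\Phi^{(1)}\Phi^{(1)\top},\qquad \mathbb E\,\Phi(X_s)^\top\Phi(X_s)=\frac{s}{d^2}\Phi^{(2)\top}\Phi^{(2)}. \tag{1}$$
The function $M\mapsto\operatorname{tr}f(M)$ is convex whenever $f$ is. Jensen's inequality therefore gives, for $\nu=1,2$,
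$$(\mathbb E\|\Phi(X_s)\|_p^p)^{1/p}\le\frac{\sqrt s}{d}\|\Phi^{(\nu)}\|_p\quad(p\le2),\qquad\text{and the reverse inequality for }p\ge2. \tag{2}$$

### 2.2 Support matrix machine

Let $\Omega_\tau(W)=\frac12\|W\|_2^2+\tau\|W\|_1$, with $\tau>0$, be the spectral elastic net. For an empirical or population distribution of pairs $(X,y)$ with $y=\pm1$, SMM minimizes
$$\mathcal L(W)=\mathbb E\{1-y\langle W,X\rangle\}_++\gamma\,\Omega_\tau(W).$$
As in Ma and Chen (2019), the data satisfy $\operatorname{rank}X\le r$ and $\|X\|_2\le R$.

### 2.3 Known results

We use standard matrix inequalities (Bhatia 1997) and standard Gaussian estimates (Vershynin 2018), together with three further results.

**(K1)** For independent signs $\xi_i$ and $2\le q<\infty$,
$$\Big(\mathbb E\Big\|\sum\xi_iM_i\Big\|_q^q\Big)^{1/q}\le C_q\max\Big\{\Big\|\Big(\sum M_iM_i^\top\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum M_i^\top M_i\Big)^{1/2}\Big\|_q\Big\}$$
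(Lust-Piquard 1986). Applying this in $\xi$ and then in $\zeta$ gives
$$(\mathbb E\|\Psi(\xi\zeta^\top)\|_q^q)^{1/q}\le C_q^2[\Psi]_q. \tag{3}$$
Moreover, for $1\le p\le2$,
$$\langle\Phi,\Psi\rangle\lesssim(\mathbb E\|\Phi(\xi\zeta^\top)\|_p^p)^{1/p}\,[\Psi]_q. \tag{4}$$
For $p>1$, this follows from (3) and Hölder's inequality. For $p=1$, it is Theorem 3.6 of Haagerup and Pisier (1993), in the version for signs noted in their introduction.

**(K2)** There is a linear map $\mathcal G$ into $\mathbb R^m$, with $m\le C_\delta rd$, that preserves the Frobenius norm of every matrix of rank at most $r$ within a factor $1\pm\delta$ (Candès and Plan 2011, Theorem 2.3).

**(K3)** For $1\le p<\infty$, an ultrapower of the Schatten $p$-class is isometric to a noncommutative $L_p$ space (Raynaud 2002). In such a space with $p\ne2$, the equality $\|a+b\|^p+\|a-b\|^p=2\|a\|^p+2\|b\|^p$ implies $a^*b=ab^*=0$ (Raynaud and Xu 2003, Appendix).

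## 3 Structure-preserving compression

### 3.1 Generalized restricted isometry properties

**Definition 1** Let $0<\delta<1$. Each condition below is required for all $X$ of rank at most $r$.

- $\Phi$ has $\mathrm{RIP}_p(r,\delta)$ if $\big|\|\Phi(X)\|_p-\|X\|_p\big|\le\delta\|X\|_p$.
- $\Phi$ has $\mathrm{RIP}_{\rm en}(r,\delta)$ if it has $\mathrm{RIP}_2(r,\delta)$ and $\Phi/\beta$ has $\mathrm{RIP}_1(r,\delta)$ for some $\beta>0$.
- $\Phi$ has $\mathrm{RIP}_\sigma(r,\delta)$ if, for some fixed integer $L\ge1$, $\|\sigma(\Phi(X))-L^{-1/2}\sigma(X\otimes I_L)\|_2\le\delta\|X\|_2$.

The last property says that the output reproduces each singular value of the input $L$ times, at a common scale. The second property characterizes preservation of the SMM penalty when $\tau$ may be retuned.

**Proposition 1** *Suppose that $\Phi$ has $\mathrm{RIP}_{\rm en}(2r,\delta)$. Let $\mathcal L_\Phi$ be the SMM objective for the data $(\Phi(X),y)$ with parameter $\tau/\beta$. For every $W$ of rank at most $r$,*
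$$|\mathcal L_\Phi(\Phi(W))-\mathcal L(W)|\le3\delta\big(R\|W\|_2+\gamma\Omega_\tau(W)\big).$$
*Conversely, suppose that for some $\tau'>0$ we have $|\Omega_{\tau'}(\Phi(W))-\Omega_\tau(W)|\le\delta\Omega_\tau(W)$ for all such $W$. Then $\Phi$ has $\mathrm{RIP}_{\rm en}(r,\delta)$.*

**Proof** Polarization gives $|\langle\Phi(W),\Phi(X)\rangle-\langle W,X\rangle|\le3\delta R\|W\|_2$, and the hinge loss is 1-Lipschitz. Each penalty term has relative error at most $3\delta$. For the converse, replace $W$ by $tW$ and let $t\to\infty$ and $t\to0$. This gives both conditions, with $\beta=\tau/\tau'$. □

### 3.2 Sums of bilinear random projections

Let $rL\le k\le d$. Take $k\times d$ matrices $A_1,B_1,\dots,A_L,B_L$ with independent $\mathcal N(0,1/k)$ entries, and define
$$\mathcal K(X)=\sum_{\ell=1}^LA_\ell XB_\ell^\top .$$
For $U=[u_1,\dots,u_s]$, let $A[U]$ be the $k\times sL$ matrix with columns $A_1u_1,\dots,A_Lu_1,A_1u_2,\dots,A_Lu_s$. Then
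$$\mathcal K(U\Sigma V^\top)=A[U](\Sigma\otimes I_L)B[V]^\top.$$
Constants in this subsection are absolute.

**Lemma 1** *With probability at least $1-e^{-d}$, every $d\times r$ isometry $U$ admits a decomposition $A[U]=Q+N+E$, where $Q$ is an isometry and*
$$\|N\|_\infty^2\lesssim\frac{rL}{k},\qquad\|E\|_\infty^2\lesssim\frac{\min(r,L)\,d}{k},\qquad\|E_{\le s}\|_2^2\lesssim\frac{sd}{k}\quad(s\le r).$$
*Here $E_{\le s}$ consists of the first $sL$ columns of $E$.*

**Proof** Define a norm on matrices of any size by
$$\|M\|_\circ=\min_{M=N+E}\big(\|N\|_\infty/\sqrt L+\|E\|_2/\sqrt d\big).$$
It is invariant under transposition and does not increase under multiplication by contractions. Let $F(M)$ be the distance in this norm from $M$ to the isometries. It is $d^{-1/2}$-Lipschitz in the Frobenius norm.

*Step 1: one scale.* For a $d\times s$ isometry $U$, the value $F(A[U])$ depends only on $UU^\top$. The bounds on extreme Gaussian singular values give $\mathbb EF(A[U])\lesssim\sqrt{s/k}$.

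To control increments we adapt a symmetrization of Schechtman (2006). For two subspaces, choose bases $U,U'$ with $U^\top U'$ diagonal and nonnegative, and put $Z_\pm=(U\pm U')/2$. Then
$$Z_+^\top Z_-=0,\qquad \|Z_-\|_\infty\le\Delta:=\|UU^\top-U'U'^\top\|_\infty.$$
Hence $A[Z_+]$ and $A[Z_-]$ are independent. Given the first, $F(A[U])-F(A[U'])$ is an odd Lipschitz function of the second. It is therefore centered and subgaussian with parameter $O(\Delta/\sqrt{kd})$.

The rank-$s$ projections have $\epsilon$-nets of size $(C/\epsilon)^{sd}$ in the spectral norm (Szarek 1982). Dudley's inequality now gives $\mathbb E\sup_UF(A[U])\lesssim\sqrt{s/k}$. This supremum is $(kd)^{-1/2}$-Lipschitz in the underlying standard Gaussians. By concentration and a union bound over $s$, with probability at least $1-e^{-d}$,
$$\sup_UF(A[U])\le C_1\sqrt{s/k}\quad(s\le r),\qquad\|[A_1,\dots,A_L]\|_\infty\lesssim\sqrt{Ld/k}. \tag{5}$$

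*Step 2: compatible isometries.* Fix a $d\times r$ isometry $U$. Let $U_n$ consist of its first $\min(16^n,r)$ columns, and put $\eta_n=C_14^n/\sqrt k$. We construct isometries within $\|\cdot\|_\circ$-distance $12\eta_n$ of $A[U_n]$, each extending the previous one, and stop when $U_n=U$. The case $n=0$ follows from (5).

Let $Q$ be the isometry at stage $n-1$. By (5), some isometry $[P_1,P_2]$ is within $\eta_n$ of $A[U_n]$, where $P_1$ has the size of $Q$. Then $G=Q^\top P_2=(Q-P_1)^\top P_2$ satisfies $\|G\|_\circ\le4\eta_n$.

Since $rL\le k$, polar decomposition gives
$$P_2-QG=Q_2(I-G^\top G)^{1/2},$$
with $[Q,Q_2]$ an isometry. The matrix $I-(I-G^\top G)^{1/2}$ is a contraction times $G$, so $\|P_2-Q_2\|_\circ\le8\eta_n$. Thus $[Q,Q_2]$ is within $3\eta_n+\eta_n+8\eta_n$ of $A[U_n]$, as required.

*Step 3: summation.* Split the error in the columns added at stage $n$ as $N_n+E_n$, with $\|N_n\|_\infty\le12\eta_n\sqrt L$ and $\|E_n\|_2\le12\eta_n\sqrt d$. Concatenate these blocks. Geometric summation gives the bounds on $N$ and $E_{\le s}$. Finally, $\|E\|_\infty$ is at most both $\|E\|_2$ and $\|A[U]\|_\infty+1+\|N\|_\infty$. Together with (5), this gives the remaining bound. □

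**Theorem 1** *Put*
$$\varepsilon_p^2=\frac{rL}{k}+\frac dk\cdot\frac{\min(r,L)^{1-1/p}}{L^{1/p}}.$$
*With probability at least $1-2e^{-d}$, for all $X$ of rank at most $r$ and all $1\le p<\infty$,*
$$\|\sigma(\mathcal K(X))-\sigma(X\otimes I_L)\|_p\lesssim(\varepsilon_p+\varepsilon_p^2)L^{1/p}\|X\|_p.$$

**Proof** Write $X=U\Sigma V^\top$ with nonincreasing singular values, and put $S=\Sigma\otimes I_L$. Decompose $A[U]$ by Lemma 1. Summation by parts gives $\|ES^{p/2}\|_2^2\lesssim(d/k)\|X\|_p^p$. By the Araki–Lieb–Thirring inequality,
$$\|ES^{1/2}\|_{2p}^{2p}\le\operatorname{tr}\big(S^{p/2}(E^\top E)^pS^{p/2}\big)\le\|E\|_\infty^{2p-2}\|ES^{p/2}\|_2^2.$$
Since $\|S^{1/2}\|_{2p}^2=L^{1/p}\|X\|_p$, it follows that
$$\|(A[U]-Q)S^{1/2}\|_{2p}\lesssim\varepsilon_p\|S^{1/2}\|_{2p}.$$
The same holds for $B[V]$ with an isometry $Q'$. Hölder's inequality bounds $\|\mathcal K(X)-QSQ'^\top\|_p$ by the claimed quantity. Mirsky's inequality, $\|\sigma(Y)-\sigma(Z)\|_p\le\|Y-Z\|_p$, completes the proof. □

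### 3.3 Kronecker structure of arbitrary measurement maps

For any $\Phi$, the singular value decomposition of $\Phi^{(3)}$ gives a *Kronecker expansion*
$$\Phi=\sum_\ell\sigma_\ell H_\ell,\qquad H_\ell(X)=A_\ell XB_\ell^\top,$$
where $(A_\ell)$ and $(B_\ell)$ now denote Frobenius-orthonormal families. The unfolding $\Phi^{(4)}$ gives a similar expansion with $X^\top$ in place of $X$. Transposing the input exchanges the two cases. In either expansion,
$$\Phi^{(1)}\Phi^{(1)\top}=\sum\sigma_\ell^2A_\ell A_\ell^\top,\qquad\Phi^{(2)\top}\Phi^{(2)}=\sum\sigma_\ell^2B_\ell B_\ell^\top. \tag{6}$$
Deleting terms therefore cannot increase a Schatten norm of the first two unfoldings.

Let $g\in\{\pm1\}^{k_1}$ and $h\in\{\pm1\}^{k_2}$ be independent and uniform. For any map $\Psi$ with adjoint $\Psi^*$,
$$\langle\Phi,\Psi\rangle=\mathbb E\,g^\top\Phi(\Psi^*(gh^\top))h\le k\,\mathbb E\|\Phi(\Psi^*(gh^\top))\|_\infty. \tag{7}$$

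**Lemma 2** *Let $1\le p\le2$, and suppose that $\|\Phi(X)\|_\infty\le\|X\|_p$ whenever $\operatorname{rank}X\le r$. For $\nu=3,4$, the first $r$ singular values of $\Phi^{(\nu)}$ have $\ell_q$ norm at most $k$.*

**Proof** It suffices to treat $\nu=3$. Take $\Psi=\sum_{\ell\le r}z_\ell H_\ell$. Then $\Psi^*(gh^\top)=M\operatorname{diag}(z)M'^\top$, where $M=[A_1^\top g,\dots,A_r^\top g]$ and $M'=[B_1^\top h,\dots,B_r^\top h]$. This matrix has rank at most $r$, and $\mathbb EM^\top M=\mathbb EM'^\top M'=I_r$. Jensen's inequality, first in $h$ and then in $g$, gives
$$\mathbb E\|M\operatorname{diag}(z)M'^\top\|_p^p\le\mathbb E\|M\operatorname{diag}(z)\|_p^p\le\|z\|_p^p.$$
By (7), $\sum_{\ell\le r}z_\ell\sigma_\ell\le k\|z\|_p$ for every $z$. □

The next lemma brings the first two unfoldings under control without enlarging the other two.

**Lemma 3** *Let $1\le p\le2$ and $t>0$. For every $\Phi$ there are a map $\Psi$ and a number $n\ge0$ such that:*

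*(a) $\|\Psi^{(\nu)}\|_q\le t$ for $\nu=1,2$;*

*(b) $\sigma(\Psi^{(\nu)})$ is weakly majorized by $\sigma(\Phi^{(\nu)})$ for $\nu=3,4$;*

*(c) $\langle\Phi,\Psi\rangle=|\Psi|^2+tn$;*

*(d) $\mathbb E\|(\Phi-\Psi)(X_s)\|_p\le n\sqrt s/d$ for all $s\le d$.*

**Proof** Let $\Psi$ be the Euclidean projection of $\Phi$ onto the convex set $\mathcal C$ defined by (a). Then
$$\langle\Phi-\Psi,\Psi\rangle=\max_{Z\in\mathcal C}\langle\Phi-\Psi,Z\rangle. \tag{8}$$
By norm duality, the maximum equals $tn$, where
$$n=\min\{\|\Theta_1^{(1)}\|_p+\|\Theta_2^{(2)}\|_p:\ \Theta_1+\Theta_2=\Phi-\Psi\}.$$
This proves (c), and (2) gives (d).

Take either Kronecker expansion $\Psi=\sum\sigma_\ell H_\ell$, with all $\sigma_\ell>0$. By (6), $\Psi-\sigma_\ell H_\ell\in\mathcal C$. Equation (8) then gives $\sigma_\ell\le\langle\Phi,H_\ell\rangle$. Summing over $\ell\le s$ and applying Ky Fan's maximum principle proves (b). □

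Put $d'=\lceil d/2\rceil$. A *restriction* of $\Phi$ is a map $\Phi'(Y)=\Phi(UYV^\top)$, where $U,V$ are $d\times d'$ isometries. Restriction preserves each RIP and does not increase Schatten norms of unfoldings.

**Lemma 4** *Suppose that $\|\Phi(X)\|_\infty\le\|X\|_2$ whenever $\operatorname{rank}X\le r$. There are a restriction $\Phi'$ and a map $\Phi_0$ such that*
$$|\Phi'-\Phi_0|\le2k,\qquad\|\Phi_0^{(\nu)}\|_\infty\le\begin{cases}3\|\Phi^{(\nu)}\|_\infty,&\nu=1,2,\\5k/\sqrt r,&\nu=3,4.\end{cases}$$

**Proof** Truncate the two Kronecker expansions to obtain
$$\Phi_3(X)=\sum_{\ell\le r}\sigma_\ell A_\ell XB_\ell^\top,\qquad\Phi_4(X)=\sum_{\ell\le r}\tilde\sigma_\ell\tilde A_\ell X^\top\tilde B_\ell^\top.$$
Lemma 2 gives $|\Phi_\nu|\le k$ and $\|(\Phi-\Phi_\nu)^{(\nu)}\|_\infty\le k/\sqrt r$. It also shows that each of the positive semidefinite matrices
$$\sum_{\ell\le r}(\sigma_\ell A_\ell^\top A_\ell+\tilde\sigma_\ell\tilde B_\ell^\top\tilde B_\ell),\qquad\sum_{\ell\le r}(\sigma_\ell B_\ell^\top B_\ell+\tilde\sigma_\ell\tilde A_\ell^\top\tilde A_\ell)$$
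has trace at most $2k\sqrt r$. Let $U$ and $V$ consist of eigenvectors for their respective $d'$ smallest eigenvalues. These eigenvalues are at most $4k\sqrt r/d\le4k/\sqrt r$.

On matrices $G\in\mathbb R^{k_1\times d'}$ and $H\in\mathbb R^{k_2\times d'}$, the bilinear form of $(\Phi_3')^{(4)}$ is
$$\sum_{\ell\le r}\sigma_\ell\langle A_\ell UH^\top,\ GV^\top B_\ell^\top\rangle\le\frac{4k}{\sqrt r}\|G\|_2\|H\|_2,$$
by the Cauchy–Schwarz inequality. Likewise, $\|(\Phi_4')^{(3)}\|_\infty\le4k/\sqrt r$.

Set $\Phi_0=(\Phi-\Phi_3-\Phi_4)'$. All claims follow from the triangle inequality, using (6) when $\nu=1,2$. □

Finally, small distortion at rank two controls any fixed rank.

**Lemma 5** *Fix one property from Definition 1, with $p<\infty$ in the first case. For every $n$ and $\delta'>0$, there is $\delta>0$, independent of all dimensions, such that the property with parameters $(2,\delta)$ implies the property with parameters $(n,\delta')$.*

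**Proof** Suppose that the claim fails for $\mathrm{RIP}_p$. Take a sequence of maps with $\delta\to0$ and violating inputs $\sum_{i\le n}\sigma_iu_iv_i^\top$ of norm one. The images of $u_iv_i^\top$ define elements $y_i$ of an ultrapower, with $\|y_i\|=1$ and $\|y_i\pm y_j\|^p=2$ for $i\ne j$. For $p\ne2$ they have disjoint left and right supports by (K3). For $p=2$ they are orthogonal. In both cases $\|\sum z_iy_i\|=\|z\|_p$ for all $z$, a contradiction. The case of $\mathrm{RIP}_{\rm en}$ follows from $p=1,2$.

For $\mathrm{RIP}_\sigma(r,\delta)$ with $\delta\le1/2$, testing an input with $r$ equal singular values gives
$$rL\le\min(k_1,k_2)/(1-\delta^2)\le2\min(k_1,k_2). \tag{9}$$
Take $r=2$ and orthonormal families $(u_i)_{i\le n}$, $(v_i)_{i\le n}$. All distances below are Frobenius distances.

Each $\sqrt L\,\Phi(u_iv_i^\top)$ is within $\delta\sqrt L$ of a matrix $Y_i=Q_iQ_i'^\top$, where $Q_i,Q_i'$ are isometries with $L$ columns. Each $Y_i\pm Y_j$ with $i\ne j$ is within $4\delta\sqrt L$ of a contraction. Jensen's inequality for the convex function $f(x)=(\sqrt x-1)_+^2$ gives
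$$\operatorname{tr}f(Q_iQ_i^\top+Q_jQ_j^\top)\le16\delta^2L.$$
The eigenvalues here include $1+\sigma_\ell(Q_i^\top Q_j)$ for $\ell\le L$. Hence $\|Q_i^\top Q_j\|_2=O(\delta\sqrt L)$, and the same holds for the $Q_i'$.

After padding with zero rows, $[Q_1,\dots,Q_n]$ and $[Q_1',\dots,Q_n']$ are thus within $O(n\delta\sqrt L)$ of isometries. Their spectral norms are at most $\sqrt n$. Mirsky's inequality now gives $\mathrm{RIP}_\sigma(n,C_n\delta)$. □

## 4 Theoretical results

We first give the constructions, then the three lower bounds, and finally combine them.

**Theorem 2** *For every $0<\delta<1$ and $r\le d$, each property in Definition 1 is achieved with a number of measurements at most a constant times its entry in Table 1.*

**Proof** See "Appendix 1". □

**Theorem 3** *Let $p\ne2$ and $0<\delta<1$. If $r_0(p,\delta)\le r\le d$, every map with $\mathrm{RIP}_p(r,\delta)$ satisfies*
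$$k_1k_2\gtrsim\begin{cases}\min\{(rd)^{2p/(p+1)},\,r^{2-p}d^p\},&1\le p<2,\\ \min\{(rd)^{2p/(p+1)},\,d^2\},&2<p\le\infty.\end{cases}$$
*For $p=\infty$ and $\delta\le1/10$, one may take $r_0=2$.*

**Proof** See "Appendix 2". □

**Theorem 4** *Let $0<\delta<1$. If $r_0(\delta)\le r\le d$, every map with $\mathrm{RIP}_{\rm en}(r,\delta)$ satisfies $k_1k_2\gtrsim\min\{r^{8/5}d^{6/5},d^2\}$.*

**Proof** See "Appendix 3". □

**Theorem 5** *There is an absolute $r_0$ such that, for $r_0\le r\le d$, every map with $\mathrm{RIP}_\sigma(r,1/50)$ satisfies $k_1k_2\gtrsim\min\{(rd)^{4/3},d^2\}$.*

**Proof** See "Appendix 4". □

These bounds yield the main result.

**Theorem 6** *Fix one of the properties $\mathrm{RIP}_p$ ($1\le p\le\infty$), $\mathrm{RIP}_{\rm en}$ or $\mathrm{RIP}_\sigma$. There is $\delta_0>0$, depending only on the property, such that the following holds for all $0<\delta\le\delta_0$ and $2\le r\le d$. The minimum of $k_1k_2$, over all linear maps $\mathbb R^{d\times d}\to\mathbb R^{k_1\times k_2}$ having the property with parameters $(r,\delta)$, equals its entry in Table 1 up to factors depending only on the property and $\delta$.*

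*For $\mathrm{RIP}_p$ and $\mathrm{RIP}_{\rm en}$, the same holds for every $\delta\in(0,1)$ once $r$ exceeds a constant depending only on the property and $\delta$.*

**Proof** Theorem 2 gives the upper bounds. Any of the RIPs makes $\Phi$ injective on matrices supported on $r$ fixed rows, so
$$k^2\ge rd. \tag{10}$$
This settles $p=1,2$. Theorem 3 settles $p=\infty$.

In the other cases, Theorems 3–5 give the lower bounds for $r\ge r_0$. For smaller ranks, take $r_0$ corresponding to distortion $1/50$. Choose $\delta_0\le1/50$ by Lemma 5, with $n=r_0$ and $\delta'=1/50$. If $2\le r<r_0\le d$, the lower bound for rank $r_0$ applies, and the entries of Table 1 are nondecreasing in $r$. If $d<r_0$, the bound follows by adjusting the constant. □

The condition $r\ge2$ is necessary. For $r=1$, the map in (K2), with its output written as one row, has all three properties and makes $O(d)$ measurements.

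## 5 Conclusion

We have determined how many linear measurements are needed to preserve each Schatten norm, the spectral elastic net, and the full spectrum of low-rank matrices. In particular, the generalized RIP sought for 2D compressed learning is attainable after retuning $\tau$, at an optimal cost of order $\min\{r^{8/5}d^{6/5},d^2\}$.

Our lower bounds concern preservation on all low-rank matrices at once. They do not exclude learning a particular distribution from fewer measurements. We have not determined the optimal dependence on $\delta$, or the optimal bounds for inputs with very unequal side lengths.

## Appendices

### Appendix 1: The Proof of Theorem 2

If a construction below requires $k>d$, use the identity map instead. The identity also handles $p=\infty$, and (K2) handles $\mathrm{RIP}_2$.

*Schatten norms and singular values.* Let $K=(rd)^{p/(p+1)}$. When $p<2$, we may alternatively take $K=r^{1-p/2}d^{p/2}$. Both choices are at least $r$. Put $\eta=c\delta^2$ for a small absolute $c$. Take $k\ge2\eta^{-2}K$ and $L=\lfloor\eta k/r\rfloor\ge\eta k/(2r)$.

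For the two choices of $K$, the second term of $\varepsilon_p^2$ is at most, respectively,
$$\frac dk\,r^{1-1/p}L^{-1/p}\le\frac2\eta\Big(\frac Kk\Big)^{1+1/p},\qquad\frac dk\,L^{1-2/p}\le\frac2\eta\Big(\frac Kk\Big)^{2/p}.$$
Thus $\varepsilon_p^2\le2\eta$. By Theorem 1, with positive probability $L^{-1/p}\mathcal K$ has $\mathrm{RIP}_p(r,\delta/2)$. For $p=2$ it has $\mathrm{RIP}_\sigma(r,\delta)$.

*Spectral elastic net.* We combine two blocks. Each carries one norm and contributes little to the other.

We may assume $r\le\sqrt d$, so that $K=r^{4/5}d^{3/5}\ge r\sqrt d$. Take $k=\lceil bK\rceil$ for a large constant $b=b(\delta)$, and choose $L$ as above. Then $L^{-1}\mathcal K$ has $\mathrm{RIP}_1(r,\delta/2)$. On the same event, Theorem 1 with $p=2$ gives
$$\|\mathcal K(X)\|_2\lesssim\big(\sqrt L+d\sqrt r/k\big)\|X\|_2.$$

Take $\mathcal G$ from (K2), with distortion $\delta/2$. Arrange its output as a $k\times\rho$ matrix, where $\rho\lesssim rd/k$. For large $b$ we have $\rho\le k$. Define
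$$\Phi(X)=\begin{pmatrix}\beta L^{-1}\mathcal K(X)&0\\0&\mathcal G(X)\end{pmatrix},\qquad\beta=\frac{4\sqrt\rho}{\delta}.$$
For inputs of rank at most $r$,
$$\|\mathcal G(X)\|_1\le2\sqrt\rho\,\|X\|_2\le\tfrac12\delta\beta\|X\|_1,$$
so $\Phi/\beta$ has $\mathrm{RIP}_1(r,\delta)$. Also, with constants independent of $b$,
$$\|\beta L^{-1}\mathcal K(X)\|_2\lesssim\Big(\frac{r\sqrt d}{k}+\frac{r^2d^{3/2}}{k^{5/2}}\Big)\|X\|_2\le(b^{-1}+b^{-5/2})\|X\|_2.$$
For large $b$, the left side is at most $\delta\|X\|_2/2$. Hence $\Phi$ has $\mathrm{RIP}_2(r,\delta)$. It makes at most $4k^2$ measurements. □

### Appendix 2: The Proof of Theorem 3

Put $D=(1+\delta)/(1-\delta)$. Rescale so that $\|X\|_p/D\le\|\Phi(X)\|_p\le\|X\|_p$ for inputs of rank at most $r$. Inequality (10) proves the case $p=1$ and shows that $k\ge r$.

**Case $1<p<2$.** Put $\lambda=kr^{-1/q}$ and $t=k+d^{p-1}\lambda^{2-p}$. Take $\Psi$ and $n$ from Lemma 3, and let
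$$\Lambda=\langle\Phi,\Psi\rangle=|\Psi|^2+tn.$$
By Lemmas 2 and 3(b), for $\nu=3,4$ the first $r$ singular values of $\Psi^{(\nu)}$ have $\ell_q$ norm at most $k$. The remaining ones are therefore at most $\lambda$, and
$$\|\Psi^{(\nu)}\|_q\le k+\lambda^{1-2/q}|\Psi|^{2/q}.$$
Now (4) gives $\Lambda\lesssim d(t+\lambda^{1-2/q}\Lambda^{1/q})$. It follows that $\Lambda\lesssim dt+d^p\lambda^{2-p}\lesssim dt$. Hence $n\lesssim d$ and $|\Psi|^2\lesssim dt$.

Test the lower RIP bound on $X_r$. Lemma 3(d) and (1) give
$$\frac{r^{1/p}}D\le\frac{\sqrt r}{d}\big(n+k^{1/p-1/2}|\Psi|\big)\lesssim\sqrt r\big(1+k^{1/p-1/2}\sqrt{t/d}\big).$$
For large $r_0$, the first term on the right can be absorbed. We obtain
$$d\lesssim(k/r)^{(2-p)/p}\big(k+d^{p-1}\lambda^{2-p}\big).$$
If the first summand dominates, then $k^2\gtrsim r^{2-p}d^p$. Otherwise $d\lesssim(k/r)^{1/p}\lambda=k^{1+1/p}/r$, which gives $k^2\gtrsim(rd)^{2p/(p+1)}$.

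**Case $2<p<\infty$.** Testing the upper RIP bound on $X_r$, and using (1) and (2), gives
$$\|\Phi^{(\nu)}\|_p\le dr^{1/p-1/2}\quad(\nu=1,2),\qquad|\Phi|\le d(k/r)^{1/2-1/p}. \tag{11}$$
The lower RIP bound on $\xi\zeta^\top$ and (3) give $[\Phi]_p\gtrsim d$. For large $r_0$, the maximum is attained by the third or fourth unfolding. Transposing the input if needed, assume that $\|\Phi^{(3)}\|_p\gtrsim d$.

We claim that the corresponding Kronecker coefficients satisfy
$$\sigma_s\lesssim ks^{1/p-1}+\sqrt d\,(k/s)^{1/2-1/p}\qquad(s\le r). \tag{12}$$
Let $P$ and $P'$ project onto the eigenspaces with eigenvalues above 1 of $\sum_{\ell\le s}A_\ell^\top A_\ell$ and $\sum_{\ell\le s}B_\ell^\top B_\ell$, respectively. Both sums have trace $s$, so both projections have rank at most $s$. Put
$$H=\sum_{\ell\le s}H_\ell,\qquad\Psi(X)=H\big((I-P)X(I-P')\big).$$

Let $(w_i)$ be an orthonormal basis of the range of $P$. Test $\Phi$ on $\sum_iw_iv_i^\top$, with uniform orthonormal vectors $v_i$. The expected squared Frobenius norm of the output is $|\Phi(P\,\cdot)|^2/d$, so
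$$|\Phi(P\,\cdot)|^2\le dk^{1-2/p}s^{2/p}.$$
The same bound holds for $\Phi(\cdot\,P')$. Since $|H|=\sqrt s$, the Cauchy–Schwarz inequality gives
$$\langle\Phi,H-\Psi\rangle\le\sqrt{2sd}\,k^{1/2-1/p}s^{1/p}.$$

Next, $\Psi^*(gh^\top)=MM'^\top$, where $M=(I-P)[A_1^\top g,\dots,A_s^\top g]$ and $M'$ is defined analogously. Both $\mathbb EMM^\top$ and $\mathbb EM^\top M$ have spectral norm at most 1 and trace at most $s$. By (K1), $\mathbb E\|M\|_{2p}\lesssim s^{1/(2p)}$, and likewise for $M'$. Independence, Hölder's inequality and (7) give $\langle\Phi,\Psi\rangle\lesssim ks^{1/p}$. Since $s\sigma_s\le\langle\Phi,H\rangle$, this proves (12).

Using (12), $p>2$ and $r\le k$, we find
$$d^p\lesssim\sum_\ell\sigma_\ell^p\lesssim k^p+(dk)^{p/2}+\sigma_r^{p-2}|\Phi|^2.$$
If one of the first two terms dominates, then $k\gtrsim d$. Otherwise (11) and (12) give
$$d\lesssim\sigma_r(k/r)^{1/p}\lesssim k^{1+1/p}/r+\sqrt{dk/r}.$$
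Thus $k\gtrsim\min\{(rd)^{p/(p+1)},d\}$.

**Case $p=\infty$.** Choose $r_0>D^2$ and put $\theta=(D^{-1}-r_0^{-1/2})/3$. For unit vectors $a,u,v$, the function $f_a(u,v)=\|a^\top\Phi(uv^\top)\|_2$ is 1-Lipschitz in each argument. For independent uniform $u,v$, equation (1) gives
$$\mathbb Ef_a^2=r^{-1}\mathbb E\|a^\top\Phi(X_r)\|_2^2\le1/r.$$
Concentration on the sphere gives $\Pr(f_a>r_0^{-1/2}+\theta)\le2e^{-c\theta^2d}$.

Take a $\theta$-net of at most $(3/\theta)^{k_1}$ unit vectors $a$. If $2(3/\theta)^{k_1}e^{-c\theta^2d}<1$, then some $u,v$ satisfy
$$\|\Phi(uv^\top)\|_\infty\le r_0^{-1/2}+2\theta<1/D,$$
a contradiction. Hence $k_1\gtrsim d$, and by symmetry $k_2\gtrsim d$. For $\delta\le1/10$ we have $D^2<2$, so $r_0=2$ is allowed. □

### Appendix 3: The Proof of Theorem 4

Assume $k_1\le k_2$. With $D$ as above, rescale so that, for inputs of rank at most $r$,
$$\|X\|_2/D\le\|\Phi(X)\|_2\le\|X\|_2,\qquad\beta\|X\|_1/D\le\|\Phi(X)\|_1\le\beta\|X\|_1.$$
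We may assume $k\le d/(8D)$, since otherwise the conclusion holds. Take $\Phi'$ and $\Phi_0$ from Lemma 4. We bound $\beta$ from both sides.

*Step 1: a lower bound on $\beta$.* For unit vectors $a,b$, the functional $X\mapsto a^\top\Phi(X)b$ is at most $\|X\|_2$ on matrices of rank at most $r$. The first $r$ singular values of $\Phi^*(ab^\top)$ thus have squared sum at most 1, and $\|\Phi^*(ab^\top)\|_2^2\le d/r$. Summing over an orthonormal basis of vectors $b$, or of vectors $a$, gives
$$\|\Phi^{(\nu)}\|_\infty^2\le k_2d/r\qquad(\nu=1,2).$$
Since $k^2=k_1k_2\le dk_2$, Lemma 4 yields $[\Phi_0]_\infty\le5\sqrt{k_2d/r}$.

Testing on a product of sign vectors gives $|\Phi'|\ge d'/D\ge4k$. Therefore
$$\langle\Phi',\Phi_0\rangle\ge|\Phi'|^2-2k|\Phi'|\gtrsim d^2.$$
By (4) with $p=1$, this inner product is also $\lesssim\beta d\sqrt{k_2d/r}$. Hence
$$\beta^2\gtrsim rd/k_2. \tag{13}$$

*Step 2: an upper bound on $\beta$.* Apply Lemma 3 to $\Phi_0$, with $p=1$ and
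$$t=\frac{k}{\sqrt r}+\frac{k^2}{\beta d}.$$
The resulting map satisfies $[\Psi]_\infty\le5t$. By (4),
$$|\Psi|^2+tn=\langle\Phi_0,\Psi\rangle\le\langle\Phi',\Psi\rangle+2k|\Psi|\le C\beta dt+2k^2+\tfrac12|\Psi|^2.$$
As $k^2\le\beta dt$, we obtain $n\lesssim\beta d$ and $|\Psi|+2k\lesssim\sqrt{\beta dt}$.

Write $\Phi'=(\Phi_0-\Psi)+(\Psi+\Phi'-\Phi_0)$. Test it on $X_s$ in dimension $d'$, with $s=\lceil r/2\rceil$. Lemma 3(d) and (1) give
$$\frac{\beta s}{D}\le\frac{\sqrt s}{d'}\Big(n+\sqrt{k_1}\,(|\Psi|+2k)\Big)\lesssim\frac{\sqrt s}{d}\Big(\beta d+\sqrt{k_1\beta dt}\Big).$$
For large $r_0$ the first term can be absorbed, leaving $\beta dr\lesssim k_1t$. Consequently
$$\beta^2\lesssim\frac{k_1^2k^2}{r^3d^2}\qquad\text{or}\qquad\beta^2\lesssim\frac{k_1k^2}{rd^2}.$$

*Step 3: comparison.* In the first case, (13) gives $r^4d^3\lesssim k_1k^4\le k^5$. In the second, it gives $r^2d^3\lesssim k^4$, so
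$$k\gtrsim r^{1/2}d^{3/4}=(r^{4/5}d^{3/5})^{5/8}d^{3/8}.$$
In both cases $k\gtrsim\min\{r^{4/5}d^{3/5},d\}$. □

### Appendix 4: The Proof of Theorem 5

Put $\delta=1/50$ and $t=d/\sqrt{rL}$. We may assume $k\le\delta d$. The map has $\mathrm{RIP}_2(r,\delta)$, and $rL\le2k$ by (9).

For the convex function $f(x)=(\sqrt x-L^{-1/2})_+^2$, the hypothesis gives $\operatorname{tr}f(\Phi(X_r)\Phi(X_r)^\top)\le\delta^2r$. The same holds with the two factors reversed. By (1) and Jensen's inequality,
$$\sum_\ell\big(\sigma_\ell(\Phi^{(\nu)})-t\big)_+^2\le\delta^2d^2\qquad(\nu=1,2).$$
The singular values above $2t$ therefore have squared sum at most $4\delta^2d^2$.

Let $P$ project onto the corresponding left singular vectors of $\Phi^{(1)}$, and let $P'$ project onto the corresponding right singular vectors of $\Phi^{(2)}$. The map $\tilde\Phi(X)=(I-P)\Phi(X)(I-P')$ satisfies
$$|\Phi-\tilde\Phi|\le4\delta d,\qquad\|\tilde\Phi^{(\nu)}\|_\infty\le2t\quad(\nu=1,2).$$
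Apply Lemma 4 to $\tilde\Phi/2$, multiply the result by 2, and use the same restriction for $\Phi$. This gives
$$|\Phi'-\Phi_0|\le4\delta d+4k\le16\delta d',\qquad[\Phi_0]_\infty\lesssim t+k/\sqrt r.$$
Since $(1-\delta)d'\le|\Phi'|\le(1+\delta)d'$, we have $\langle\Phi',\Phi_0\rangle\ge d'^2/2$ and $|\Phi_0|\le2d'$.

By the hypothesis at rank one, $\Phi'(\xi\zeta^\top)=Y_1+Y_2$, with $\|Y_1\|_2\le\delta d'$ and $\|Y_2\|_{4/3}\le d'L^{1/4}$. Use Hölder's inequality, (3) with exponent 4, and $[\Phi_0]_4^2\le[\Phi_0]_\infty|\Phi_0|$. We obtain
$$\frac{d'^2}{2}\le\delta d'|\Phi_0|+Cd'L^{1/4}\big([\Phi_0]_\infty|\Phi_0|\big)^{1/2}.$$
The first term on the right is at most $d'^2/25$. Hence
$$d\lesssim\sqrt L\,[\Phi_0]_\infty\lesssim\frac d{\sqrt r}+\frac{k^{3/2}}r.$$
For large $r_0$, this gives $k\gtrsim(rd)^{2/3}$. □
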